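# The Order of the Joint Likelihood Bias in Spatial Scan Mixtures

Claude

*Autonomous unpublished manuscript*

In spatial scan analysis, $I$ regions of $n$ observations each are modeled by finite mixtures with common components and regional mixing coefficients. The joint likelihood estimate of the components is biased, and we ask how fast its bias decays with $n$. We treat smooth, identifiable mixtures of known order with independent observations. If the coefficients are bounded away from zero, the usual $1/n$ term is absent, and the $n^{-2}$ term is given by a derivative of the Bartlett factor of empirical likelihood. If the coefficients have a Dirichlet-type density with smallest exponent $a$, and the component likelihood ratios have all moments, the bias is $O(n^{-\min\{2,(1+a)/2\}})$. We find the constants and show that these orders are attained. Consequently, joint likelihood is asymptotically at least as accurate as borrowed strength when $I=o(n^3)$ in the first case and $I=o(n^{\min\{a,3\}})$ in the second. We also consider regions that lack a component, and finite-range dependence.

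KEY WORDS: Bartlett factor; Borrowed strength; Boundary parameters; Empirical likelihood; Incidental parameters; Mixture models; Profile likelihood.

---

A spatial scan looks for anomalies in an image by estimating a density in each of many small regions. Priebe and Chen (2001) modeled these densities as mixtures whose components, with parameter $\psi$, are shared by all regions. They compared two ways to estimate $\psi$ from the whole image. The joint likelihood (JL) method maximizes over $\psi$ and all the regional mixing coefficients at once. The borrowed strength profile likelihood (BSPL) method of Priebe (1996) fits one mixture to the pooled observations and then refits the coefficients in each region. They recommended BSPL because JL has an incidental parameter bias (Neyman and Scott 1948), which they evaluated numerically for regions of $n=2$ observations.

How does this bias depend on $n$, and how many regions does it take for the bias to matter? The general theory of stratified models suggests a bias of order $1/n$, negligible only when $I=o(n)$ (Li, Lindsay, and Waterman 2003; Hahn and Newey 2004). The range $I=o(n^3)$ is reached by modifying the likelihood (Sartori 2003), and wider ranges by higher-order orthogonalization (Bonhomme, Jochmans, and Weidner 2024).

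We show that the unmodified JL estimate behaves differently. Under the conditions of Section 1.2, as $n,I\to\infty$, its bias has at most the following orders, and each is attained by two-component normal mixtures.

| Regional mixing coefficients | Bias | Negligible when |
|---|---|---|
| Bounded away from 0 | $n^{-2}$ | $I=o(n^3)$ |
| Dirichlet type, $a\ge3$ | $n^{-2}$ | $I=o(n^3)$ |
| Dirichlet type, $a<3$ | $n^{-(1+a)/2}$ | $I=o(n^a)$ |
| Equal to 0 with positive probability | $n^{-1/2}$ | In general, never |

Any term larger than $n^{-2}$ comes from the constraint that the estimated coefficients be nonnegative.

Several ingredients are known. The absence of a $1/n$ term at interior points can be read from the projected score theory of Waterman and Lindsay (1996), because a mixture is linear in its coefficients. Dhaene and Sun (2021) gave general second-order expansions at interior points. The Bartlett factor is that of DiCiccio, Hall, and Romano (1991), and the dual form of empirical likelihood was studied by Mykland (1995). The cone approximation for a single boundary estimate goes back to Chernoff (1954) and Self and Liang (1987); Heinzel (2025) applied it to admixture coefficients. The contributions here are the Bartlett formula for the JL bias, the fractional orders and their constants, and the resulting comparison with BSPL, all with no restriction on how fast $I$ grows.

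Section 1 defines the estimates and decomposes the JL score. Section 2 states the results, Section 3 applies them to normal mixtures, and Section 4 discusses their scope. Proofs are in the Appendix.

## 1. FINITE MIXTURE ESTIMATES AND THEIR SCORES

### 1.1 The Two Estimates

Let $m\ge2$ and
$$\alpha(x;\psi,\lambda)=\sum_{t=1}^m\lambda_tC_t(x;\psi),\qquad \psi\in\Psi,\quad\lambda\in\Lambda .$$
The $C_t$ are positive densities, and $\Psi\subset\mathbb R^p$ is compact with the true value $\psi^0$ in its interior. The set $\Lambda$ is the closed simplex, with coordinates $\lambda_1,\dots,\lambda_d$, $d=m-1$. Write $\Lambda_t$ for the facet $\{\lambda_t=0\}$ and $e_t\in\mathbb R^d$ for the gradient of $\lambda_t$, so that $e_m=-(1,\dots,1)'$.

The regional coefficients $\lambda^1,\dots,\lambda^I$ are independent draws from an unknown distribution $G$. Given these, the observations $\xi^i_j$, $j=1,\dots,n$, are independent with densities $\alpha(\cdot;\psi^0,\lambda^i)$. Put $N=nI$. All limits are taken as $n\to\infty$ and $I\to\infty$ at arbitrary relative rates.

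The JL estimate $(\hat\psi_{\rm JL},\hat\lambda^1_{\rm JL},\dots,\hat\lambda^I_{\rm JL})$ maximizes
$$\sum_{i=1}^I\sum_{j=1}^n\log\alpha(\xi^i_j;\psi,\lambda^i).\tag{1}$$
The BSPL estimate $\hat\psi_{\rm PL}$ maximizes (1) with all the $\lambda^i$ constrained to be equal. Then $\hat\lambda^i_{\rm PL}$ maximizes the $i$th regional likelihood at $\hat\psi_{\rm PL}$.

### 1.2 Scores and Conditions

At $(\psi^0,\lambda)$, with expectations under $\alpha(\cdot;\psi^0,\lambda)$, define
$$g=\Big(\frac{C_t-C_m}{\alpha}\Big)_{t\le d},\qquad S=\partial_\psi\log\alpha,\qquad J=E\,gg',\qquad c=J^{-1}E\,gS',$$
$$U=S-c'g,\qquad V(\lambda)=E\,UU',\qquad c_t=c'e_t,\qquad\sigma_t^2=e_t'J^{-1}e_t .$$
Thus $U$ is the efficient score for $\psi$. Let $\bar V=\int V\,dG$. We assume the following throughout.

**(C1)** Each $\log C_t$ is three times continuously differentiable in $\psi$. It and these derivatives are bounded on $\Psi$ by a function $F(x)\ge1$ having all moments under every $C_s(\cdot;\psi^0)$. The first two derivatives of $C_t$ at $\psi^0$ integrate to 0.

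**(C2)** $C_t/\alpha\le F$ for all $t$, all $\psi\in\Psi$, and all $\lambda$ in a neighborhood, relative to $\Lambda$, of the support of $G$.

**(C3)** The $C_t(\cdot;\psi^0)$ are linearly independent and $\bar V$ is positive definite. For each $\psi\ne\psi^0$, with positive $G$-probability $\alpha(\cdot;\psi^0,\lambda)$ is not a mixture of the $C_t(\cdot;\psi)$.

Consider normal components labeled by their means, with distinct true means and variances bounded away from 0. Then (C1) holds, and (C3) holds if every component has positive average weight. Condition (C2) holds if $G$ is supported in the interior of $\Lambda$. It holds for every $G$ if the components have a common variance.

Each $C_t/\alpha$ is a linear combination of 1 and the entries of $g$. Hence, as is familiar for convex models (Bickel 1982),
$$Ef=0\ \text{ and }\ E\,fg=0\quad\Longrightarrow\quad\int fC_t=0\ \text{ for every }t.\tag{2}$$

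### 1.3 A Decomposition of the JL Score

Fix a region with coefficient $\lambda$. An overbar, or "ave," denotes an average over its $n$ observations. Let $\hat\lambda$ maximize the regional likelihood at $\psi^0$, and put $h=\hat\lambda-\lambda$. Then
$$\alpha(\cdot;\psi^0,\hat\lambda)=\alpha(\cdot;\psi^0,\lambda)(1+h'g).$$
So $h$ maximizes $\sum_j\log(1+h'g(\xi_j))$. Apart from the constraint $\lambda+h\in\Lambda$, this is the dual form of empirical likelihood for the hypothesis $Eg=0$. The constraint enters through the Kuhn–Tucker conditions
$$\eta_t:=1-\operatorname{ave}\frac{C_t}{\alpha(\cdot;\psi^0,\hat\lambda)}\ge0,\qquad\eta_t\hat\lambda_t=0,\qquad\operatorname{ave}\frac{g}{1+h'g}=-\sum_{t=1}^m\eta_te_t.\tag{3}$$

For $k=1,\dots,p$, let
$$D_k=\Big(\frac{\partial_{\psi_k}(C_t-C_m)}{\alpha}\Big)_{t\le d},\qquad K_k=D_k-U_kg .$$
Note that $EK_k=0$. The average $\psi$-score $s$ at $(\psi^0,\hat\lambda)$ has entries $\operatorname{ave}\{(S_k+h'D_k)/(1+h'g)\}$. Substituting $S=U+c'g$ and using (3) gives the exact identity
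$$s=\bar U+Q-\sum_{t=1}^mc_t\eta_t,\qquad Q_k=\operatorname{ave}\frac{h'K_k}{1+h'g}.\tag{4}$$
The first term has mean 0. The second will contribute a bias of order $n^{-2}$. The third vanishes unless $\hat\lambda$ is on the boundary.

## 2. COMPARISONS

### 2.1 The JL Bias When No Component Is Absent

Let $X$ be a centered random vector with covariance $\Sigma$, and let $\tilde X$ be an independent copy. Define
$$\mathcal B(X)=\tfrac12E(X'\Sigma^{-1}X)^2-\tfrac13E(X'\Sigma^{-1}\tilde X)^3 .$$
Divided by the dimension of $X$, this is the Bartlett factor of empirical likelihood for a mean. Define $A(\lambda)$ and $A$ in $\mathbb R^p$ by
$$A_k(\lambda)=\frac12\,\frac{d}{d\varepsilon}\mathcal B(g+\varepsilon K_k)\Big|_{\varepsilon=0},\qquad A=\int A(\lambda)\,dG.\tag{5}$$

We say that $G$ is of *Dirichlet type* if it has density $w(\lambda)\prod_t\lambda_t^{a_t-1}$, with all $a_t>0$ and $w$ continuous and positive on $\Lambda$. In this case put $a=\min_ta_t$ and
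$$B_t=-\omega(a_t)\int_{\Lambda_t}c_t\,\sigma_t^{a_t-1}\,w\prod_{s\ne t}\lambda_s^{a_s-1}\,d\lambda,\qquad\omega(a)=\frac{E\,Z_+^{a+1}}{a(a+1)}.\tag{6}$$
Here and below $Z$ is standard normal. The measure $d\lambda$ is Lebesgue measure in $m-2$ of the remaining coordinates, or a unit mass if $m=2$. If $G$ is supported in the interior of $\Lambda$, put $a=\infty$.

**Theorem 1.** Assume (C1)–(C3), and let $G$ be supported in the interior of $\Lambda$ or be of Dirichlet type. Let
$$\gamma=\min\Big\{2,\frac{1+a}2\Big\},\qquad\beta=\mathbf 1\{a\ge3\}\,A+\mathbf 1\{a\le3\}\sum_{t:\,a_t=a}B_t .$$
Then
$$\hat\psi_{\rm JL}-\psi^0=n^{-\gamma}\,\bar V^{-1}\beta+N^{-1/2}Z_{n,I}+o_P(n^{-\gamma}+N^{-1/2}),$$
where $Z_{n,I}\Rightarrow\mathcal N(0,\bar V^{-1})$.

*Proof.* See Appendixes A.1 and A.2.

The exponent has a simple explanation. A fraction of order $n^{-a/2}$ of the regions lie within a standard error of the boundary, and each of these has a multiplier $\eta_t$ of order $n^{-1/2}$.

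### 2.2 Regions That Lack a Component

Let $T_\lambda$ be the tangent cone of $\Lambda$ at $\lambda$. Let $\operatorname{dist}_J$ and $\Pi_\lambda$ denote distance and projection onto $T_\lambda$ in the norm $|y|_J^2=y'Jy$. With $Y\sim\mathcal N(0,J^{-1})$, let $u^*$ be the minimizer of the strictly convex function
$$\Phi(u)=u'\bar Vu+\int E\operatorname{dist}_J^2(Y-cu,T_\lambda)\,dG(\lambda).$$

**Theorem 2.** Under (C1)–(C3), $\sqrt n(\hat\psi_{\rm JL}-\psi^0)\to u^*$ in probability. In a given region with coefficient $\lambda$,
$$\sqrt n(\hat\lambda_{\rm JL}-\lambda)\Rightarrow\Pi_\lambda(Y-cu^*).$$
If almost every region lacks at most one component, then $u^*\ne0$ if and only if $\sum_t\int_{\Lambda_t}(c_t/\sigma_t)\,dG\ne0$.

*Proof.* See Appendix A.3.

If $G$ gives no mass to the boundary, then $u^*=0$.

### 2.3 Comparison Between the JL and BSPL Estimates

Let $\lambda^0=\int\lambda\,dG$. For BSPL we need one more condition, which holds for the normal mixtures of Section 1.2.

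**(C4)** The point $\lambda^0$ is interior, $V_0=V(\lambda^0)$ is positive definite, and no other point of $\Psi\times\Lambda$ gives the density $\alpha(\cdot;\psi^0,\lambda^0)$.

**Proposition 1.** Under (C1)–(C4), $\sqrt N(\hat\psi_{\rm PL}-\psi^0)\Rightarrow\mathcal N(0,V_0^{-1})$, and in a given region $\sqrt n(\hat\lambda_{\rm PL}-\lambda)\Rightarrow\Pi_\lambda(Y)$. With subscripts showing the dependence on $\lambda$,
$$\bar V-V_0=\int E_\lambda(U_\lambda-U_{\lambda^0})(U_\lambda-U_{\lambda^0})'\,dG(\lambda).\tag{7}$$

*Proof.* See Appendix A.4.

Thus JL never has the larger limiting variance. Combining Theorem 1 with Proposition 1 locates the point at which its bias outweighs this advantage.

**Theorem 3.** Assume (C4) and the conditions of Theorem 1, and let $I/n^{\min\{a,3\}}\to\rho$.

1. If $\rho<\infty$, then $\sqrt N(\hat\psi_{\rm JL}-\psi^0)\Rightarrow\mathcal N(\sqrt\rho\,\bar V^{-1}\beta,\bar V^{-1})$. This limit has smaller mean squared error than the BSPL limit if and only if
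$$\rho\,|\bar V^{-1}\beta|^2<\operatorname{tr}(V_0^{-1}-\bar V^{-1}).$$
2. If $\rho=\infty$ and $\beta\ne0$, then $\sqrt N\,|\hat\psi_{\rm JL}-\psi^0|\to\infty$ in probability.

*Proof.* Use $Nn^{-2\gamma}=I/n^{\min\{a,3\}}$ in Theorem 1. ∎

### 2.4 Dependent Observations

Spatial dependence is often summarized by an effective sample size. This summary can give the wrong order for the bias. Let $K_k^\perp=K_k-E(K_kg')J^{-1}g$.

**Proposition 2.** Assume (C1)–(C3), with $G$ supported in the interior. Let the regions be independent and identically distributed. Given $\lambda$, let the observations in a region have marginal density $\alpha(\cdot;\psi^0,\lambda)$ and a dependency graph of uniformly bounded degree. Then
$$\hat\psi_{\rm JL}-\psi^0=n^{-1}\bar V^{-1}\Gamma_n+O_P(N^{-1/2})+o_P(n^{-1}),$$
where
$$\Gamma_{n,k}=\frac1n\sum_{j\ne l}E\big[g(\xi_j)'J^{-1}K_k^\perp(\xi_l)\big]$$
and the expectation includes $\lambda$. If the observations are conditionally independent draws from the components given their labels, then $\Gamma_n=0$.

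*Proof.* See Appendix A.5.

Dependence among the labels therefore does not restore the $1/n$ term. Section 3.1 shows that correlated noise can.

## 3. APPLICATION

### 3.1 A Symmetric Normal Mixture

Let $C_1(x)=\phi(x-\tau)$ and $C_2(x)=\phi(x+\tau)$, where $\phi$ is the standard normal density and $\psi=\tau$ ranges over a compact subinterval of $(0,\infty)$. At $\lambda_1=\frac12$,
$$g=2\tanh\tau x,\qquad S=x\tanh\tau x-\tau,\qquad c=0,\qquad K=2x\operatorname{sech}^2\tau x .$$
Because $g+\varepsilon K$ is odd, the cubic term in $\mathcal B$ vanishes. Let $\operatorname{Cov}_*$ denote covariance under the density $g^2\alpha/J$. Then
$$A(\tfrac12)=\frac{E\,g^3K}{J^2}-\frac{E\,g^4\;E\,gK}{J^3}=\frac1J\operatorname{Cov}_*(g^2,K/g)<0,$$
since $g^2$ increases with $|x|$ and $K/g=2x/\sinh2\tau x$ decreases. By continuity, $A<0$ whenever $G$ puts enough of its mass near $\frac12$. This includes Dirichlet-type laws with any $a\ge3$, and for $a=3$ we get $\beta<0$ by also taking $w$ small at the endpoints. In these cases the bias has exact order $n^{-2}$, and JL pulls the components together.

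Now let $G$ be Beta$(a,a)$ with $a<3$. At $\lambda_t=0$ we have $J=e^{4\tau^2}-1$, $\sigma_t^2=1/J$, and $c_t=-2\tau/J$. Hence
$$\beta=4\tau\,\omega(a)\,\frac{\Gamma(2a)}{\Gamma(a)^2}\,(e^{4\tau^2}-1)^{-(1+a)/2}>0 .$$
Every exponent in $(\frac12,2)$ occurs, and here JL pushes the components apart.

In this model $U_\lambda=x(2\lambda_1C_1/\alpha-1)+R_\lambda(e^{2\tau x})$ with $R_\lambda$ rational. Since $x$ is not a rational function of $e^{2\tau x}$, the function $U_\lambda$ determines $\lambda$. By (7), $\bar V>V_0$ for every nondegenerate $G$. In the nondegenerate examples above, the preference in Theorem 3 therefore switches from JL to BSPL at a finite positive $\rho$.

Finally, take $\lambda_1=\frac12$ in every region. Let the observations come in independent pairs that share a label and have jointly normal errors with correlation $r$. Then $\Gamma_n=f(r)/J$, where $f(r)=E\,g(\xi_1)K^\perp(\xi_2)$ and $f(0)=0$. Gaussian integration by parts and (2) give
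$$\frac{df}{dr}(0)=E\frac{dg}{dx}\;E\frac{dK^\perp}{dx},\qquad E\frac{dK^\perp}{dx}=E\,\xi K^\perp=J\operatorname{Cov}_*(x/g,K/g)<0 .$$
Since $g$ is increasing, the bias has exact order $1/n$ for all small $r\ne0$. Replacing $n$ by a proportional effective sample size would predict $n^{-2}$.

### 3.2 A Background Without the Target Component

Let $C_t(x)=\phi(x-\mu_t)$, with both means unknown and $\Delta=\mu_1-\mu_2>0$. Let $G$ put mass $1-\epsilon$ on the background value $\lambda_1=0$ and mass $\epsilon\in(0,1)$ on an interior point. In the background, $J=e^{\Delta^2}-1$, $\sigma_1^2=1/J$, and $c_1=(0,\Delta/J)'$.

Put $x^*=-c_1'u^*/\sigma_1$. The equation $\nabla\Phi(u^*)=0$ gives
$$x^*=\theta\,E(Z-x^*)_+,\qquad\theta=(1-\epsilon)\,c_1'\bar V^{-1}c_1/\sigma_1^2,$$
so $x^*>0$. In a background region, $\sqrt n\,\hat\lambda_1/\sigma_1$ converges in law to $(Z+x^*)_+$ under JL and to $Z_+$ under BSPL. Thus JL overstates the amount of target in the background.

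As $\epsilon\to0$, $\theta\to\Delta^2/(e^{\Delta^2}-1-\Delta^2)$. For $\Delta=1$ this gives $x^*\approx.35$. A regional threshold with limiting false alarm rate 5% under BSPL then has a rate of about 10% under JL.

## 4. DISCUSSION

Under our conditions, the choice between JL and BSPL depends on how often the regional coefficients come near zero. When they stay away from zero, JL needs no correction for $I=o(n^3)$. When some regions lack a component, its bias can be as large as the error of the regional estimates themselves. The simulation of Priebe and Chen (2001) is consistent with this account. They reported a significant advantage for BSPL with $n=100$, separation .8, and a coefficient of .1, which is within one standard error of zero.

Corrections designed for a $1/n$ bias need not help. By Theorem 1, the half-sample jackknife (Dhaene and Jochmans 2015) multiplies the leading bias by $2-2^\gamma$. This removes it only when $a=1$, and it doubles the magnitude in the interior case.

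Our results are asymptotic in $n$, with fixed components, known order, and disjoint regions of equal size. They are not uniform as components merge. They also do not cover boundary coefficients when (C2) fails, as it can for normal components with unequal variances.

## APPENDIX: PROOFS

### A.1 Preliminaries

Fix a region with $\lambda$ in the support of $G$. Write $\ell(\psi,\tilde\lambda)=\operatorname{ave}\log\alpha(\cdot;\psi,\tilde\lambda)$. Let $\hat\lambda(\psi)$ maximize $\ell(\psi,\cdot)$, and put $s(\psi)=\partial_\psi\ell(\psi,\hat\lambda(\psi))$. The letter $L$ denotes a constant that may change from line to line. Constants and $O(\cdot)$ terms are uniform in $\lambda$.

By (C1) and (C2), the derivatives of $\log\alpha$ through order three are bounded by a multiple of a power of $F$ within a fixed distance of $(\psi^0,\lambda)$. Hence $J$, $J^{-1}$, $c$, $V$, and $A(\cdot)$ are continuous and bounded on the support of $G$.

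Put $\zeta=n^{-.49}$. Let $\mathcal E$ be the event that the following finitely many averages are within $\zeta$ of their expectations:

- those of the first and second derivatives of $\log\alpha$ at $(\psi^0,\lambda)$;
- those of the monomials of degree at most four in $g,K_1,\dots,K_p$;
- that of a fixed, sufficiently high power of $F$.

The Rosenthal and Markov inequalities give $P(\mathcal E^c)=O(n^{-b})$ for every $b$. We have $|\ell|\le\bar F$ and $|\partial_\psi\ell|\le L\bar F$ on all of $\Psi\times\Lambda$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ therefore contributes $O(n^{-b})$ to the moments of $\ell$, of $s$, and of polynomials in the listed averages.

**Lemma 1.** There is $\delta_0>0$ such that, for large $n$, on $\mathcal E$ and for $\delta=|\psi-\psi^0|\le\delta_0$, the maximizer $\hat\lambda(\psi)$ is unique and
$$|\hat\lambda(\psi^0)-\lambda|\le L|\bar g|,\qquad|\hat\lambda(\psi)-\hat\lambda(\psi^0)|\le L\delta,\tag{A.1}$$
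$$|s(\psi)-s(\psi^0)+V(\lambda)(\psi-\psi^0)|\le L\delta\big[\zeta+\delta+\mathbf 1\{\min_t\lambda_t\le L(\zeta+\delta)\}\big].\tag{A.2}$$

*Proof.* On $\mathcal E$, the Hessian of $\ell$ at a nearby point $(\psi,\tilde\lambda)$ is minus the Fisher information at $(\psi^0,\lambda)$, up to $O(\zeta+\delta+|\tilde\lambda-\lambda|)$. Thus $\ell(\psi,\cdot)$, which is concave on $\Lambda$, is strongly concave within a fixed distance of $\lambda$. Its gradient at $\lambda$ is $\bar g+O(\delta)$, so its maximizer is unique and lies within that distance. There the gradient changes by $O(\delta)$ between $\psi^0$ and $\psi$, and strong concavity gives (A.1).

Put $v=\hat\lambda(\psi)-\hat\lambda(\psi^0)$. Expanding $\partial_\psi\ell$ gives
$$s(\psi)-s(\psi^0)=-E(SS')(\psi-\psi^0)-E(Sg')v+O(\delta(\zeta+\delta)),$$
which is always $O(\delta)$. If the indicator in (A.2) is 0, both maximizers are interior and $\partial_\lambda\ell$ vanishes at both. Expanding $\partial_\lambda\ell$ then gives $v=-c(\psi-\psi^0)+O(\delta(\zeta+\delta))$. Since $V=E(SS')-E(Sg')c$, (A.2) follows. ∎

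**Lemma 2.** $\hat\psi_{\rm JL}\to\psi^0$ in probability.

*Proof.* The function $\log\alpha$ is continuous on $\Psi\times\Lambda$ with envelope $F$. By the uniform law of large numbers, $E_\lambda\sup|\ell-E_\lambda\ell|\to0$ for each $\lambda$, and this expectation is bounded in $\lambda$. Define the continuous function
$$H(\psi,\lambda)=\max_{\tilde\lambda}E_\lambda\log\alpha(\xi;\psi,\tilde\lambda).$$
The average over regions of $\max_{\tilde\lambda}\ell(\psi,\tilde\lambda)$ therefore converges in probability to $\int H(\psi,\lambda)\,dG$, uniformly in $\psi$. By the information inequality and (C3), the limit has the unique maximizer $\psi^0$. ∎

### A.2 Proof of Theorem 1

We evaluate the last two terms of (4).

**Lemma 3.** On $\mathcal E$, $|Q|\le L\zeta^2$. If $\min_t\lambda_t>L\zeta$, then
$$E(Q\mathbf 1_{\mathcal E})=A(\lambda)n^{-2}+O(\zeta^5).$$

*Proof.* Fix a coordinate of $\psi$ and drop its subscript. On $\mathcal E$ we have $h=O(\zeta)$ and $\bar K=O(\zeta)$, and $(1+h'g)^{-1}\le F$ by (C2). The first claim follows from
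$$Q=h'\bar K-\operatorname{ave}\frac{(h'K)(h'g)}{1+h'g}.$$

For the second, let $X_\varepsilon=g+\varepsilon K$, which has mean 0 for every $\varepsilon$. Let $M_k$ be its $k$th sample moment tensor, and put
$$f_\varepsilon(v)=\sum_{k=1}^4\frac{(-1)^{k-1}}kM_k[v^k].$$
By the implicit function theorem, $f_\varepsilon$ has a unique local maximizer near 0 when $M=(M_1,\dots,M_4)$ is near its expectation and $\varepsilon$ is small. The maximum is a smooth function $W(M)$. With $y=M_2^{-1}M_1$,
$$W=\tfrac12M_1'y+\tfrac13M_3[y^3]+\tfrac12M_3[y^2,\cdot]'M_2^{-1}M_3[y^2,\cdot]-\tfrac14M_4[y^4]+O(|M_1|^5).\tag{A.3}$$

Let $h^*$ be the local maximizer of $f_0$. On $\mathcal E$, $\hat\lambda$ is interior by (A.1), so $\operatorname{ave}\{g/(1+h'g)\}=0$. The finite geometric series gives
$$\nabla f_0(h)=O(\zeta^4),\qquad Q=\partial_\varepsilon f_\varepsilon(h)|_0+O(\zeta^5).$$
Hence $h-h^*=O(\zeta^4)$. The gradient of $\partial_\varepsilon f_\varepsilon|_0$ is $O(\zeta)$ between $h$ and $h^*$. The envelope theorem now yields $Q=\partial_\varepsilon W|_0+O(\zeta^5)$.

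Let $P_\varepsilon$ be the Taylor polynomial of degree four of $W$ about $EM$, evaluated at $M$. Regard the remainder as a function of the center $EM$ and the increment $M-EM$. Its derivatives in these arguments are $O(|M-EM|^5)$ and $O(|M-EM|^4)$, respectively. On $\mathcal E$, both $M-EM$ and its $\varepsilon$-derivative are $O(\zeta)$. Therefore
$$Q=\partial_\varepsilon P_\varepsilon|_0+O(\zeta^5)\quad\text{on }\mathcal E.\tag{A.4}$$

To compute $EP_\varepsilon$, we may by linear invariance assume that $X=X_\varepsilon$ has identity covariance. Let $\mu_3,\mu_4$ be its moment tensors. Put $x=M_1$, $R_2=M_2-\mathrm{Id}$, $R_3=M_3-\mu_3$, and
$$\kappa=E|X|^4,\qquad t_1=\big|E(|X|^2X)\big|^2,\qquad t_2=E(X'\tilde X)^3 .$$
By (A.3), $P_\varepsilon$ consists of $\frac12x'x$, whose mean is $d/(2n)$, and the seven terms below. A product of three centered averages has mean $n^{-2}$ times the third moment. A product of four has mean $n^{-2}$ times the sum over the three pairings, plus $n^{-3}$ times the fourth cumulant.

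| Term | Coefficient of $n^{-2}$ in its mean |
|---|---|
| $-\frac12x'R_2x$ | $-\frac12(\kappa-d)$ |
| $\frac12x'R_2^2x$ | $\frac12(\kappa-d+t_1+t_2)$ |
| $\frac13\mu_3[x^3]$ | $\frac13t_2$ |
| $\frac13R_3[x^3]$ | $\kappa$ |
| $-\mu_3[R_2x,x,x]$ | $-(t_1+2t_2)$ |
| $\frac12\mu_3[x^2,\cdot]'\mu_3[x^2,\cdot]$ | $\frac12(t_1+2t_2)$ |
| $-\frac14\mu_4[x^4]$ | $-\frac34\kappa$ |

The coefficients sum to $\kappa/4-t_2/6=\mathcal B(X_\varepsilon)/2$, in agreement with DiCiccio et al. (1991). Thus, exactly,
$$EP_\varepsilon=\frac d{2n}+\frac{\mathcal B(X_\varepsilon)}{2n^2}+\frac{R(\varepsilon)}{n^3},$$
where $R$ is a smooth function of the moments of $X_\varepsilon$ and does not involve $n$. The first term is free of $\varepsilon$. Differentiating and using (A.4) proves the lemma. ∎

**Lemma 4.** On $\mathcal E$,
$$0\le\eta_t\le L|\bar g|\,\mathbf 1\{\lambda_t\le L|\bar g|\}.\tag{A.5}$$
If $G$ is of Dirichlet type, then
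$$-\int c_t\,E(\eta_t\mathbf 1_{\mathcal E})\,dG=(B_t+o(1))\,n^{-(1+a_t)/2}.$$

*Proof.* By (3) and (A.1),
$$-\sum_s\eta_se_s=\bar g-Jh+O(\zeta|\bar g|).\tag{A.6}$$
Hence all differences $\eta_s-\eta_t$ are $O(|\bar g|)$, and at least one $\eta_s$ is 0. Moreover, $\eta_t>0$ forces $\hat\lambda_t=0$, and so $\lambda_t\le L|\bar g|$. This proves (A.5).

Write $\lambda_t=z/\sqrt n$ and $\lambda_s=(1-z/\sqrt n)\nu_s$ for $s\ne t$, with $\nu\in\Lambda_t$. Then
$$dG=n^{-a_t/2}\,w\,z^{a_t-1}(1-z/\sqrt n)^{\sum_{s\ne t}a_s-1}\prod_{s\ne t}\nu_s^{a_s-1}\,dz\,d\nu .$$
By (A.5), only $z/\sqrt n\le L\zeta$ contributes. Since $\sqrt n\,\bar g$ has bounded moments of all orders, (A.5) also gives $\sqrt n\,E(\eta_t\mathbf 1_{\mathcal E})\le L_b(1+z)^{-b}$ for every $b$. Dominated convergence therefore applies.

Fix $z>0$ and $\nu$ in the relative interior of $\Lambda_t$. For large $n$, the other multipliers vanish on $\mathcal E$. With $Y_n=\sqrt nJ^{-1}\bar g$, (A.6) gives
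$$\sqrt n\,\hat\lambda_t=z+e_t'Y_n+\sigma_t^2\sqrt n\,\eta_t+o(1).$$
Since $\hat\lambda_t$ and $\eta_t$ are nonnegative with product 0,
$$\sigma_t^2\sqrt n\,\eta_t=(-e_t'Y_n-z)_++o(1).$$
Lyapunov's theorem and uniform integrability give
$$\sqrt n\,E(\eta_t\mathbf 1_{\mathcal E})\to\sigma_t^{-1}E(Z-z/\sigma_t)_+,$$
with $\sigma_t$ evaluated at $\nu$. Finally,
$$\int_0^\infty z^{a_t-1}\sigma_t^{-1}E(Z-z/\sigma_t)_+\,dz=\sigma_t^{a_t-1}\omega(a_t),$$
which yields (6). ∎

We now complete the proof. If $G$ is supported in the interior, then for large $n$ Lemma 3 applies to every region and the multipliers vanish on $\mathcal E$. If $G$ is of Dirichlet type, the regions with $\min_t\lambda_t\le L\zeta$ have probability $O(\zeta^a)$. They contribute $O(\zeta^{2+a})$ to the mean of $Q\mathbf 1_{\mathcal E}$, and this is $o(n^{-\gamma})$ because $.49(2+a)>\gamma$. Also $\zeta^5=o(n^{-2})$. In both cases, (4) and Lemmas 3 and 4 give
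$$E\,s(\psi^0)=\beta n^{-\gamma}+o(n^{-\gamma}),$$
where the expectation now includes $\lambda$.

Because $G$ gives no mass to the boundary, (A.5) and dominated convergence give
$$nE|s(\psi^0)-\bar U|^2\le Ln\zeta^4+L\,E\big[n|\bar g|^2\mathbf 1\{\min_t\lambda_t\le L|\bar g|\}\big]+o(1)\to0 .$$
The regions are independent, so
$$\frac1I\sum_is^i(\psi^0)=\beta n^{-\gamma}+\frac1I\sum_i\bar U^i+o_P(n^{-\gamma}+N^{-1/2}).\tag{A.7}$$
The vectors $\sqrt n\,\bar U^i$ are centered, with covariance $\bar V$ and bounded fourth moments. Hence
$$Z_{n,I}:=\bar V^{-1}\frac{\sqrt N}{I}\sum_i\bar U^i\Rightarrow\mathcal N(0,\bar V^{-1}).$$

By Lemma 2 there are constants $\delta_n\to0$ with $P(|\hat\psi_{\rm JL}-\psi^0|\le\delta_n)\to1$. On this event $\sum_is^i(\hat\psi_{\rm JL})=0$. The bracket in (A.2), evaluated at $\delta_n$, has expectation tending to 0. Averaging (A.2), and bounding separately the regions in which $\mathcal E$ fails, we obtain
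$$0=\frac1I\sum_is^i(\psi^0)-\bar V(\hat\psi_{\rm JL}-\psi^0)+o_P(|\hat\psi_{\rm JL}-\psi^0|)+O_P(n^{-3}).$$
Together with (A.7), this proves the theorem. ∎

### A.3 Proof of Theorem 2

Put $\psi=\psi^0+u/\sqrt n$, $\tilde\lambda=\lambda+v/\sqrt n$, and $Y_n=\sqrt nJ^{-1}\bar g$. On $\mathcal E$, the Hessian bound in the proof of Lemma 1 shows that $n[\ell(\psi,\tilde\lambda)-\ell(\psi^0,\lambda)]$ equals
$$\sqrt n\,u'\bar U-\tfrac12u'Vu+\tfrac12|Y_n|_J^2-\tfrac12|Y_n-cu-v|_J^2\tag{A.8}$$
up to an error of order $\{\zeta+(|u|+|v|)/\sqrt n\}(|u|^2+|v|^2)$.

The maximizers in $v$ of both the exact expression and (A.8) satisfy $|v|\le L(|Y_n|+|u|)$. For $|u|\le\delta_n\sqrt n$, the exact maximum is therefore
$$q(u)+O\big((\zeta+\delta_n)(|u|^2+|Y_n|^2)\big),$$
where $q$ is the concave function
$$q(u)=\sqrt n\,u'\bar U-\tfrac12u'Vu+\tfrac12|Y_n|_J^2-\tfrac12\operatorname{dist}_J^2\big(Y_n-cu,\sqrt n(\Lambda-\lambda)\big).$$

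Thus $\hat u=\sqrt n(\hat\psi_{\rm JL}-\psi^0)$ maximizes a criterion equal to $I^{-1}\sum_iq^i(u)+o_P(1+|u|^2)$, uniformly on this range. The criterion is nonnegative at 0 and is at most
$$O_P(1)(1+|u|)-\tfrac12u'\bar Vu+o_P(|u|^2).$$
Hence $\hat u=O_P(1)$.

The sets $\sqrt n(\Lambda-\lambda)$ increase to $T_\lambda$. For fixed $u$, the central limit theorem, uniform integrability, and Chebyshev's inequality give $I^{-1}\sum_iq^i(u)\to(d-\Phi(u))/2$ in probability. By concavity the convergence is uniform on compact sets, so $\hat u\to u^*$.

In a given region, (A.8) is strongly concave in $v$ and its error is $o_P(1)$. The exact maximizer is therefore $\Pi_\lambda(Y_n-c\hat u)+o_P(1)$, which gives the second claim.

In the relative interior of $\Lambda_t$, $\operatorname{dist}^2_J(y,T_\lambda)=(-e_t'y)_+^2/\sigma_t^2$. Under the last hypothesis of the theorem it follows that
$$\nabla\Phi(0)=\sqrt{2/\pi}\,\sum_t\int_{\Lambda_t}\frac{c_t}{\sigma_t}\,dG .$$
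By convexity, $u^*=0$ exactly when this vanishes. ∎

### A.4 Proof of Proposition 1

Condition on the $\lambda^i$, whose mean $\bar\lambda$ tends to $\lambda^0$. The pooled observations are independent, with average density $\alpha(\cdot;\psi^0,\bar\lambda)$. The uniform law of large numbers and (C4) give consistency of the pooled fit.

The pooled score at $(\psi^0,\bar\lambda)$ has mean 0, and the average Hessian converges to minus the nonsingular information at $(\psi^0,\lambda^0)$. Taylor expansion gives
$$\hat\psi_{\rm PL}-\psi^0=V_0^{-1}\frac1N\sum_{i,j}U_{\bar\lambda}(\xi^i_j)+o_P(N^{-1/2}).$$
By (2), every summand is centered. Their covariances sum to $NV(\bar\lambda)$, and Lyapunov's theorem gives the first claim. The regional limit follows from (A.8) with $u=\sqrt n(\hat\psi_{\rm PL}-\psi^0)=o_P(1)$.

Again by (2),
$$E_\lambda U_{\lambda^0}U_\lambda'=\int U_{\lambda^0}\,\partial_\psi\alpha(\cdot;\psi^0,\lambda)' .$$
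This is affine in $\lambda$, so its $G$-average is $V_0$. The same is true of $E_\lambda U_{\lambda^0}U_{\lambda^0}'$. Expanding the right side of (7) gives $\bar V-2V_0+V_0$. ∎

### A.5 Proof of Proposition 2

A coloring of the dependency graph splits a region into a bounded number of classes, each consisting of independent observations. The bound on $P(\mathcal E^c)$ and Lemmas 1 and 2 therefore remain valid.

On $\mathcal E$, for large $n$, the multipliers vanish and $h=J^{-1}\bar g+O(\zeta^2)$. Thus
$$Q_k=h'\bar K_k-h'E(K_kg')h+O(\zeta^3)=\bar g'J^{-1}\operatorname{ave}K_k^\perp+O(\zeta^3).$$
The diagonal terms of this double average have mean 0, because $E\,K_k^\perp g'=0$. Hence $E\,s(\psi^0)=\Gamma_n/n+o(1/n)$, with $\Gamma_n$ bounded. Also $E|s(\psi^0)|^2=O(1/n)$. The last paragraph of Appendix A.2 now gives the expansion.

By (2), $K_k^\perp$ has mean 0 under every component. If the observations are conditionally independent given the labels, each term of $\Gamma_{n,k}$ therefore has conditional mean 0. ∎

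## REFERENCES

Bickel, P. J. (1982), "On Adaptive Estimation," *The Annals of Statistics*, 10, 647–671.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024), "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models," arXiv:2412.10304 (revised 2026).

Chernoff, H. (1954), "On the Distribution of the Likelihood Ratio," *The Annals of Mathematical Statistics*, 25, 573–578.

Dhaene, G., and Jochmans, K. (2015), "Split-Panel Jackknife Estimation of Fixed-Effect Models," *The Review of Economic Studies*, 82, 991–1030.

Dhaene, G., and Sun, Y. (2021), "Second-Order Corrected Likelihood for Nonlinear Panel Models With Fixed Effects," *Journal of Econometrics*, 220, 227–252.

DiCiccio, T., Hall, P., and Romano, J. (1991), "Empirical Likelihood Is Bartlett-Correctable," *The Annals of Statistics*, 19, 1053–1061.

Hahn, J., and Newey, W. (2004), "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica*, 72, 1295–1319.

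Heinzel, C. S. (2025), "Consistency and Central Limit Results for the Maximum Likelihood Estimator in the Admixture Model," arXiv:2507.19564.

Li, H., Lindsay, B. G., and Waterman, R. P. (2003), "Efficiency of Projected Score Methods in Rectangular Array Asymptotics," *Journal of the Royal Statistical Society*, Ser. B, 65, 191–208.

Mykland, P. A. (1995), "Dual Likelihood," *The Annals of Statistics*, 23, 396–421.

Neyman, J., and Scott, E. L. (1948), "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1–32.

Priebe, C. E. (1996), "Nonhomogeneity Analysis Using Borrowed Strength," *Journal of the American Statistical Association*, 91, 1497–1503.

Priebe, C. E., and Chen, D. (2001), "Spatial Scan Density Estimates," *Technometrics*, 43, 73–83.

Sartori, N. (2003), "Modified Profile Likelihoods in Models With Stratum Nuisance Parameters," *Biometrika*, 90, 533–549.

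Self, S. G., and Liang, K.-Y. (1987), "Asymptotic Properties of Maximum Likelihood Estimators and Likelihood Ratio Tests Under Nonstandard Conditions," *Journal of the American Statistical Association*, 82, 605–610.

Waterman, R. P., and Lindsay, B. G. (1996), "Projected Score Methods for Approximating Conditional Scores," *Biometrika*, 83, 1–13.
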